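# On the Number of Intervals in Conditional Truncated Densities Bayesian Networks: a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional truncated densities Bayesian networks (ctdBN) can approximate any Lipschitz mixed distribution, but the cost of inference depends on the number $k$ of intervals per variable. We determine how $k$ must grow with the number $n$ of continuous variables when observations are exact and drawn from the modeled distribution. We consider networks whose continuous variables lie in $[0,1]$ and have boundedly many interactions, and whose local distributions have bounded relative derivatives of orders one and two. For them, a ctdBN with the same graph computes every posterior marginal with mean squared error $O(\sqrt n/k^2)$. So order $n^{1/4}$ intervals suffice, although approximating the joint distribution can require order $n^{1/2}$. We prove a matching lower bound for all ctdBNs, using a target whose densities are affine. Moreover, for every $\eta>0$, there are trees with bounded degrees and bounded discrete domains on which the Bayes classifier errs at most 1% of the time, while every ctdBN with at most $n^{1/4-\eta}$ intervals per variable errs at least 49% of the time.

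*Keywords:* Bayesian network, discretization, truncated density, classification, lower bound

## 1. Introduction

Cortijo and Gonzales [1] introduced ctdBNs as a compromise between expressive power and tractability. A ctdBN is a discrete Bayesian network (BN) over discrete and discretized variables. Each continuous variable is attached to its discretized counterpart by one density per interval. The authors prove that ctdBNs approximate all Lipschitz mixed distributions, and that inference costs about $k^{w+1}$ operations per node, where $k$ bounds the domain sizes and $w$ is the treewidth.

These two results are linked by the value of $k$. The approximation proof uses intervals whose length is proportional to $1/\sqrt n$. The scalability experiments use 50 intervals for all $n$ from 4 to 256. This leaves open how many intervals a large network needs for tasks such as classification, the first application in [1].

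We show that, for smooth networks and exact observations drawn from the model, the answer is $n^{1/4}$. The upper bound holds in a range of $k$ where the ctdBN and its target can be almost mutually singular. The lower bound holds for every graph, every choice of cut points, all tables and all truncated densities. Its target has only the two densities $1\pm(x-\frac12)$, so no further smoothness assumption can improve the exponent. The difficulty comes from the dependences: a tree of hidden discrete variables can amplify the small loss caused by discretizing each attribute by a factor of almost $\sqrt n$.

Section 2 fixes notation and reviews earlier work. Section 3 presents the two bounds. Section 4 shows how the exponent changes under other requirements, and Section 5 concludes. Proofs are collected in the appendix.

## 2. Related Works

We write $\mathring X_1,\dots,\mathring X_n$ for the continuous variables, all with domain $[0,1]$. For a vector $Y$ of variables, $\hat Y$ is obtained by replacing each continuous component by the index of its interval. Likewise, $\hat P$ is the law of the discretized vector under $P$. The *family* of a node consists of the node and its parents. Total variation distance is denoted by $\mathrm{TV}$.

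In a ctdBN, a continuous variable has no child, and its only parent is its discretized counterpart. If $Y$ is observed exactly, the truncated densities of its components cancel in Bayes' formula. The answer to a query on another variable is thus the posterior given $\hat Y$ (see [1, Section 4.1]). When the ctdBN gives $\hat Y$ probability zero, we allow any answer that depends only on $\hat Y$.

Algorithms for choosing cut points are given in [2, 3], and compact encodings of fine discretizations in [4]. Lower bounds for approximating joint distributions by tractable circuits appear in [5]. For a single attribute, a loss of order $k^{-2}$ is classical in quantization theory [6, 7]. We know of no earlier result that determines the growth of $k$ with $n$ for posterior marginals.

Our proofs use several known ideas.

- Carter [8] reconstructs independent, identically distributed observations from their bins by piecewise linear interpolation. This is the closest precedent for our upper bound. We extend the idea to dependent variables and to a model that keeps the original graph.
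- Lemma 3 is an instance of the "less noisy" order on channels [9], in its $\chi^2$ form [10], and of its tensorization [11].
- Lemma 4 is a wiretap code [12], analyzed by threshold decoding and soft covering [13]. Its window of width $d^{-1/2}$ is the usual dispersion scale [14].
- Recursive sharpening of thresholds goes back to Moore and Shannon [15]. Large random linear kernels play a related role in polar coding [16].

We prove all the versions that we need.

## 3. A Fourth-Root Law for ctdBNs

**Definition 1 (Smooth network).** Consider a BN with $n\ge1$ continuous variables, any number of finite discrete variables, and local densities or probability tables $p_v$. It is *$(L,\Delta)$-smooth* if:

1. each family contains at most $\Delta$ continuous variables, and each continuous variable belongs to at most $\Delta$ families;
2. for fixed discrete arguments, each $p_v$ is $C^2$ in its continuous arguments, with $|\partial_ip_v|\le Lp_v$ and $|\partial_i\partial_jp_v|\le Lp_v$ for all $i,j$.

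Discrete nodes may have continuous parents. Families with no continuous variable are unrestricted.

**Definition 2 (Posterior error).** A *query* consists of a vector $Y$ of observed variables and an unobserved variable $T$. Let $p(\cdot|Y)$ be the posterior of $T$ in the target distribution $P$, and $q(\cdot|\hat Y)$ its posterior in a ctdBN. The *posterior error* is
$$\mathbb E_P\,\big\|p(\cdot|Y)-q(\cdot|\hat Y)\big\|^2 .$$
The norm is the $L^2$ norm for counting measure if $T$ is discrete, and for Lebesgue measure otherwise.

### 3.1. Order $n^{1/4}$ intervals suffice

For $k\ge2$, define
$$y_j=\frac12\Big(1-\cos\frac{\pi(j-1)}{k-1}\Big),\qquad j=1,\dots,k.$$
The cut points $(y_j+y_{j+1})/2$ divide $[0,1]$ into intervals $I_1,\dots,I_k$ of length $O(1/k)$.

Given a smooth network, let $\mathcal B_k$ be the following ctdBN, and let $Q$ be its distribution. Its discrete part has the graph of the target. The table of node $v$ gives each value or interval the probability that $p_v$ gives it when every continuous parent is set to the midpoint of its interval. The truncated densities are uniform.

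**Proposition 1.** *There is a constant $C=C(L,\Delta)$ such that, for every $(L,\Delta)$-smooth network, every $k\ge2$ and every query, the posterior error of $\mathcal B_k$ is at most*
$$C\min\{1,\sqrt n/k^2\}.$$
*If $T$ is discrete, predicting its most probable value in $\mathcal B_k$ has an error rate at most $C\sqrt n/k^2$ above that of the Bayes classifier.*

The proof has two parts. First, the interval indices suffice to simulate observations with nearly the right joint law. Second, the discretized distribution nearly factorizes on the original graph.

**Lemma 1.** *There are densities $b_1,\dots,b_k$ on $[0,1]$ with the following property. In a smooth network, take any set of continuous variables and redraw each of them independently from $b_j$, where $I_j$ contains its value. The resulting joint law $\tilde P$ satisfies $\mathrm{TV}(P,\tilde P)\le C\sqrt n/k^2$.*

**Lemma 2.** $\mathrm{TV}(\hat P,\hat Q)\le C\sqrt n/k^2$.

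### 3.2. Order $n^{1/4}$ intervals are necessary

Call a network an *affine tree* if its graph is a rooted tree and its continuous variables are its leaves, each having a parent $\sigma\in\{-1,1\}$ and the density
$$1+\sigma\big(x-\tfrac12\big),\qquad x\in[0,1].$$
Affine trees are $(2,1)$-smooth. In the next result the root is a uniform binary class variable, and the query observes all the leaves and asks for the root.

**Proposition 2.** *There is an absolute constant $K$ with the following property. Let $d\ge K^2$ and $\ell\ge1$ be integers, and put*
$$n=d^{\ell},\qquad a=\sqrt n/K^{\ell}.$$
*There are two affine trees with $n$ leaves, in which every discrete node has at most $2^d$ values and at most $d$ children, such that:*

1. *for the first tree and every $k$, every ctdBN with at most $k$ intervals per variable has posterior error at least $\frac1{32}\min\{1,a/k^2\}$;*
2. *for the second tree, the Bayes classifier has error rate at most 1%, while every ctdBN with at most $\sqrt a$ intervals per variable has error rate at least 49%.*

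**Corollary 1.** *Fix $L\ge2$ and $\Delta\ge1$. For $n\ge K^2$ and $k\ge2$, the best posterior error that ctdBNs with $k$ intervals per variable can guarantee for all $(L,\Delta)$-smooth networks and all queries is*
$$\Theta\big(\min\{1,\sqrt n/k^2\}\big).$$
*The lower bound holds even for targets with $O(n^2)$ discrete nodes, all binary, with at most two parents and two children each.*

*Moreover, for every $\eta>0$ there are arbitrarily large affine trees, with degrees and discrete domain sizes bounded in terms of $\eta$ alone, on which the gap between 1% and 49% holds for all $k\le n^{1/4-\eta}$.*

Thus a small root mean squared error $\epsilon$ requires, in the worst case, exactly $\Theta(n^{1/4}/\epsilon)$ intervals.

We build the trees one level at a time, treating each subtree as a channel from its root to its leaves.

**Definition 3 (Channel).** A *channel* is a pair $(\sigma,Y)$, where $\sigma$ is a uniform sign. Let $m$ be the law of $Y$ and $r=\mathbb E[\sigma|Y]$. Given $\sigma=s$, the variable $Y$ has density $1+sr$ with respect to $m$.

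- The channel is *admissible* if $|r|\le\frac12$ and $\mathbb Er^2\ge\frac1{12}$.
- The *loss* of a function $\hat Y$ of $Y$ is $\mathbb E(r-\hat r)^2$, where $\hat r=\mathbb E[r|\hat Y]$.
- For $\rho\in[0,1]$, applying *$\rho$-noise* to a sign means multiplying it by an independent sign of mean $\rho$.

Applying $\rho$-noise at the input of a channel replaces $r$ by $\rho r$ and leaves $m$ unchanged.

Fix an admissible channel, and let $Z,S_1,\dots,S_d$ be signs with any joint law. Obtain $Y_j^\rho$ by applying $\rho$-noise to $S_j$ and then an independent copy of the channel. Put
$$F(\rho)=\mathbb E\Big[\mathbb E[Z\mid Y_1^\rho,\dots,Y_d^\rho]^2\Big].$$
The next lemma says that discretization is at least as harmful as some extra noise, wherever the cut points are placed.

**Lemma 3.** *$F$ is continuous and nondecreasing. Suppose that each $Y_j^\rho$ is discretized by a function, possibly depending on $j$, whose loss on the channel is at least $\lambda\ge0$. Then*
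$$\mathbb E\Big[\mathbb E[Z\mid \hat Y_1^\rho,\dots,\hat Y_d^\rho]^2\Big]\le F\big(\rho(1-\lambda/6)\big).$$

A suitable law for $(Z,S)$ makes $F$ very sensitive to that noise. Let $\gamma=4\cdot10^{-4}$.

**Lemma 4.** *There is an absolute constant $A$ such that, for every admissible channel and every $d\ge16A^2$, some law of $(Z,S_1,\dots,S_d)$ with $Z$ uniform satisfies*
$$F(1)\ge1-\gamma,\qquad F(1-A/\sqrt d)\le\gamma .$$
*In this law, $S$ is an affine function over $\mathbb F_2$ of $Z$ and of at most $d$ other independent uniform bits.*

Set $K=192A$. For an affine tree with a uniform binary root, let $\lambda(k)$ be the infimum of the loss over all discretizations with at most $k$ intervals per leaf.

**Lemma 5 (Amplification).** *Suppose that an affine tree forms an admissible channel, and let $d\ge K^2$. Joining $d$ copies of it by three new discrete nodes gives an affine tree that forms an admissible channel and satisfies, for all $k$,*
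$$\lambda_{\rm new}(k)\ge\min\Big\{\frac1{16},\ \frac{\sqrt d}{K}\,\lambda(k)\Big\}.$$

## 4. Comparisons with Other Requirements

Proposition 1 concerns marginals, averages over the observations, and assumes two derivatives. Changing any one of these features raises the exponent.

**Proposition 3.** *For all sufficiently large even $n$, there are networks with $n$ continuous variables for which every ctdBN with at most $k$ intervals per variable has the following limitations.*

1. *For a $(2,1)$-smooth network, the total variation distance between the joint distributions is at least $1-2592\,k^2/n$.*
2. *For a $(2,1)$-smooth naive Bayes model, there is an observation on which the posterior class probability is wrong by at least $\frac12\tanh(n/(8k))$.*
3. *For a naive Bayes model that satisfies the first-derivative bound with $L=2$, the Bayes error rate is at most 1%, while that of the ctdBN is at least 49% if $k\le c\sqrt n$. Here $c>0$ is an absolute constant.*

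By item 1, Proposition 1 cannot be obtained by approximating the joint density. By item 3, a Lipschitz assumption alone does not allow fewer than order $\sqrt n$ intervals, even for classification.

## 5. Conclusion

For smooth networks and exact observations drawn from the model, order $n^{1/4}$ intervals per variable are sufficient and, in the worst case, necessary. They suffice without any change to the graph. For a fixed accuracy, the contribution $k^{w+1}$ of the discretization to the inference bound of [1] is therefore $O(n^{(w+1)/4})$. On the other hand, no fixed number of intervals is safe for all network sizes, even on trees with bounded degrees and domains.

The lower bound concerns the largest number of intervals of any variable, and we have not optimized its constants. It does not cover imprecise observations. Nor does it cover the extension proposed in [1], in which truncated densities may also depend on the parents of the discretized node. That extension represents affine trees exactly with one interval per leaf, so our examples give it a provable advantage. We leave open whether trees with bounded domains can force the exponent $1/4$ itself.

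## Appendix: proofs

Up to the end of the proof of Proposition 1, $C$ and the constants in $O(\cdot)$ depend only on $L$ and $\Delta$.

For fixed discrete arguments, each $p_v$ is either identically zero or positive, and in the latter case its maximum is at most $e^{L\Delta}$ times its minimum. The density $p$ of a continuous variable given all other variables is proportional to a product of at most $\Delta$ such factors. Hence
$$C^{-1}\le p\le C,\qquad |p'|\le C,\qquad |p''|\le C. \tag{1}$$
The same holds in the subnetwork formed by any initial segment of a topological order.

**Proof of Lemma 1.** Put $g_j=y_{j+1}-y_j$ for $1\le j<k$, and $g_0=g_k=0$. The cosine has bounded second derivative and zero slope at $0$ and $\pi$. So $g_j=O(1/k)$ and $g_j-g_{j-1}=O(k^{-2})$ for $1\le j\le k$. The interval $I_j$ has length $(g_{j-1}+g_j)/2$ and midpoint $y_j+(g_j-g_{j-1})/4$.

Let $h_j$ be the continuous piecewise linear function with knots $y_1,\dots,y_k$ that equals 1 at $y_j$ and 0 at the other knots. Its integral is exactly $|I_j|$, so $b_j=h_j/|I_j|$ is a density.

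Redrawing turns a density $p$ into $\tilde p=\sum_j\bar p_jh_j$, where $\bar p_j$ is the average of $p$ on $I_j$. Under (1), Taylor's formula gives $\bar p_j=p(y_j)+O(k^{-2})$. Linear interpolation at the knots also has error $O(k^{-2})$. Therefore $\tilde p/p=1+O(k^{-2})$, and
$$\mathrm{KL}(\tilde p\,\|\,p)\le\chi^2(\tilde p\,\|\,p)=O(k^{-4}).$$

Color the variables to be redrawn so that members of a common family get different colors. Each has at most $\Delta(\Delta-1)$ neighbors, so $\Delta^2$ colors suffice. Let $R_c$ be the operation that redraws color $c$. Given all other variables, those of color $c$ are independent under $P$, and their densities satisfy (1). Hence $\mathrm{KL}(R_cP\,\|\,P)=O(nk^{-4})$, and Pinsker's inequality gives $\mathrm{TV}(R_cP,P)=O(\sqrt n/k^2)$.

Markov kernels do not increase total variation. By telescoping, $\mathrm{TV}(\tilde P,P)\le\sum_c\mathrm{TV}(R_cP,P)$, which proves the lemma. ■

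**Proof of Lemma 2.** Apply the chain rule to $\mathrm{KL}(\hat P\,\|\,\hat Q)$ in a topological order. A node with no continuous parent contributes zero. There are at most $\Delta n$ other nodes.

Let $v$ be one of them, with continuous parents indexed by $J$. Fix the discretized values of its predecessors, and let $c=(c_j)_{j\in J}$ be the corresponding midpoints. Fix also a value or interval of $v$, and let $\varphi(x_J)$ be the probability that $p_v$ gives it. Under $\hat Q$, its conditional probability is $\varphi(c)$. Under $\hat P$, it is the conditional expectation of $\varphi(\mathring X_J)$.

If $\varphi\equiv0$, both are zero. Otherwise $\varphi$ inherits the relative derivative bounds of $p_v$, so on the given cell
$$\frac{\varphi(x_J)}{\varphi(c)}=1+\sum_{j\in J}\beta_j(x_j-c_j)+O(k^{-2}),\qquad|\beta_j|\le L.$$

Condition further on the exact values of all predecessors except $\mathring X_j$. By (1), the density of $\mathring X_j$ on its interval is $1+O(1/k)$ times the uniform density. Its mean is therefore $c_j+O(k^{-2})$, and this remains true after averaging over the extra conditioning.

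The two conditional probabilities thus have ratio $1+O(k^{-2})$. Node $v$ contributes $O(k^{-4})$ to the divergence, and Pinsker's inequality concludes. ■

**Proof of Proposition 1.** Write $p$ and $\hat p$ for the true posteriors of $T$ given $Y$ and $\hat Y$, and $q$ for its posterior in $\mathcal B_k$.

All three are bounded by $C$. This is clear for discrete $T$. For continuous $T$, the first two are mixtures of densities satisfying (1). The third is a mixture of densities proportional to products of at most $\Delta$ factors, each varying by a bounded ratio. In particular, the posterior error is at most $C$.

Consider the score $s(g,y)=2g(y)-\|g\|^2$, which is bounded for these densities. If $g$ is computed from $Y$ and independent randomness, then
$$\mathbb E\,s(g,T)=\mathbb E\|p\|^2-\mathbb E\|p-g\|^2. \tag{2}$$

Let $\tilde Y$ be obtained by redrawing the continuous components of $Y$ as in Lemma 1, and take $g=p(\cdot|\tilde Y)$. The laws of $(T,Y)$ and $(T,\tilde Y)$ are within $C\sqrt n/k^2$, so
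$$\mathbb E\,s(g,T)\ge\mathbb E\,s(p,T)-C\sqrt n/k^2 .$$
By (2), $\mathbb E\|p-g\|^2\le C\sqrt n/k^2$. Now $g$ uses only $\hat Y$ and independent randomness, and $\hat p=\mathbb E[p|\hat Y]$ is the best such predictor of $p$ in mean square. Hence
$$\mathbb E\|p-\hat p\|^2\le C\sqrt n/k^2 .$$

Let $\bar p=\hat p$ if $T$ is discrete. Otherwise let $\bar p$ be the average of $\hat p$ on each interval, so that $|\hat p-\bar p|\le C/k$ by (1). In both cases,
$$\mathbb E\|\bar p-q\|^2\le C\,\mathbb E\|\bar p-q\|_1\le4C\,\mathrm{TV}(\hat P,\hat Q).$$
The last step compares the two joint laws of $(\hat T,\hat Y)$ and then the two laws of $\hat Y$. Lemma 2 and the triangle inequality give the bound on the posterior error.

For classification, applying the Bayes rule to $\tilde Y$ instead of $Y$ increases its error rate by at most $\mathrm{TV}(P,\tilde P)$. The best rule based on $\hat Y$ does at least as well. The rule of $\mathcal B_k$ is optimal under $\hat Q$, so under $\hat P$ it is within $2\,\mathrm{TV}(\hat P,\hat Q)$ of that best rule. ■

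**Proof of Lemma 3.** Give the input $\sigma$ of the channel a prior of mean $t\in(-1,1)$. Then $Y$ has density $1+tr$ with respect to $m$, and the posterior mean of $\sigma$ is $(t+r)/(1+tr)$. Thus
$$\mathrm{Var}\,\mathbb E[\sigma|Y]=(1-t^2)^2\,\mathbb E_m\phi_t(r),\qquad\phi_t(x)=\frac{x^2}{1+tx}.$$
For $|x|\le\frac12$,
$$\phi_t''(x)=\frac2{(1+tx)^3}\ge\frac12,\qquad 0\le x\phi_t'(x)=\frac{x^2(2+tx)}{(1+tx)^2}\le\frac32 .$$
The first bound gives $\mathbb E_m\phi_t(\hat r)\le\mathbb E_m\phi_t(r)-\lambda/4$. The second shows that $\phi_t(\rho r)$ is nondecreasing in $\rho$ and, by convexity, that
$$\phi_t\big((1-\lambda/6)r\big)\ge\phi_t(r)-\lambda/4 .$$
So, for every prior, discretization gives a smaller or equal value of $\mathrm{Var}\,\mathbb E[\sigma|\,\cdot\,]$ than $(1-\lambda/6)$-noise does. Also, more noise never gives a larger value.

These comparisons extend to several observations. Let $\sigma_j$ be the input of the $j$-th channel, $W$ its output, and $O$ the other outputs. The variable $W$ is independent of $(Z,O)$ given $\sigma_j$. Since $\sigma_j$ is binary, $\mathbb E[Z|\sigma_j,O]=\alpha(O)+\beta(O)\sigma_j$. Consequently,
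$$\mathbb E\big[\mathbb E[Z|W,O]^2\,\big|\,O\big]=\mathbb E[Z|O]^2+\beta(O)^2\,\mathrm{Var}\big(\mathbb E[\sigma_j|W,O]\,\big|\,O\big).$$
Conditioning on $O$ changes only the prior of $\sigma_j$, and the case of a degenerate prior is trivial. We may therefore replace the channels one at a time.

Taking $\sigma_j=S_j$ proves that $F$ is nondecreasing. Taking $\sigma_j$ to be $S_j$ after $\rho$-noise proves the inequality, because noise parameters multiply. Continuity follows by dominated convergence: all likelihoods are polynomials in $\rho$ with values in $[2^{-d},2^d]$. ■

**Proof of Lemma 4.** Let $B\ge1$ be a constant to be chosen. Put $A=120B$ and $\rho_0=1-A/\sqrt d\ge\frac34$. Given the word $s\in\{-1,1\}^d$, the outputs have density
$$\Lambda_\rho(s,y)=\prod_{j=1}^d\big(1+\rho s_jr(y_j)\big)$$
with respect to $m^{\otimes d}$. Its average over $s$ equals 1.

For a uniform word and its output, $\ln\Lambda_\rho$ is a sum of $d$ independent terms bounded by 1 in absolute value, with a common mean $I(\rho)$. By Chebyshev's inequality, it is within $B\sqrt d$ of $dI(\rho)$ except with probability $B^{-2}$. Also,
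$$I'(\rho)=\mathbb E_m[r\operatorname{artanh}(\rho r)]\ge\rho/12,$$
so $dI(1)-dI(\rho_0)\ge5B\sqrt d$. We can thus choose $N=2^b$, with $b$ an integer, such that
$$dI(\rho_0)+2B\sqrt d\le\ln N\le dI(1)-2B\sqrt d .$$
Since $0\le I\le\ln2$, we have $1\le b\le d$.

Identify signs with bits, and choose a uniformly random affine map $c:\mathbb F_2^{1+b}\to\mathbb F_2^d$. Its $2N$ codewords are uniform and pairwise independent. Let $S=c(Z,U)$, with $Z$ and $U$ independent and uniform. The estimates below are averaged over $c$.

*At $\rho=1$.* Look for a unique pair $(z,u)$ whose codeword satisfies $\Lambda_1\ge\theta$, where $\theta=\exp(dI(1)-B\sqrt d)$. The true pair fails this test with probability at most $B^{-2}$. Any other codeword is uniform and independent of the output, so by Markov's inequality it passes with probability at most $1/\theta$. Hence $Z$ can be recovered with error probability at most $B^{-2}+2e^{-B}$. Since $1-F(1)$ is the least mean squared error for $Z$,
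$$\mathbb E_c[1-F(1)]\le4B^{-2}+8e^{-B}.$$

*At $\rho=\rho_0$.* Given $Z=z$, the output density is
$$G_z(y)=\frac1N\sum_u\Lambda_{\rho_0}(c(z,u),y),$$
and $\mathbb E_cG_z=1$. Split each summand according to whether it exceeds $\theta'=\exp(dI(\rho_0)+B\sqrt d)$. The large parts have expected total mass at most $B^{-2}$. By pairwise independence, the average of the small parts has variance at most $\theta'/N\le e^{-B}$ at each $y$. Therefore
$$\mathbb E_c\int|G_z-1|\,dm^{\otimes d}\le2B^{-2}+e^{-B/2}.$$
As $F(\rho_0)\le\frac12\int|G_1-G_{-1}|\,dm^{\otimes d}$, the same bound holds for $\mathbb E_cF(\rho_0)$.

Choose $B$ with $6B^{-2}+8e^{-B}+e^{-B/2}\le\gamma$. Then some map $c$ satisfies $(1-F(1))+F(\rho_0)\le\gamma$. ■

**Proof of Lemma 5.** Take the law given by Lemma 4, and put $\omega=A/\sqrt d\le\frac14$. Let $\rho_*$ maximize $F(\rho)-\rho/(4\omega)$ on $[1-2\omega,1]$. Comparison with $\rho=1$ gives
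$$F(\rho_*)\ge1-\gamma-\tfrac12\ge\tfrac13 .$$
Since $F(1-\omega)\le\gamma$ and $F$ is nondecreasing, $\rho_*>1-\omega$. Maximality then gives $F(\rho_*)-F(\rho_*-s)\ge s/(4\omega)$ for $0\le s\le\omega$. Using monotonicity for larger $s$, and $\rho_*\ge\frac12$, we obtain
$$F(\rho_*)-F\big(\rho_*(1-\delta)\big)\ge\frac14\min\Big\{1,\frac\delta{2\omega}\Big\}\qquad(0\le\delta\le1). \tag{3}$$

Create a path $\sigma'\to Z\to S$. The root $\sigma'$ is a uniform sign, and $Z$ is obtained from it by $\frac12$-noise. The word $S$ is a single node, drawn from its law given $Z$. Its $d$ children are the roots of the $d$ copies, and the $j$-th child is obtained from $S_j$ by $\rho_*$-noise.

Let $Y'$ be the vector of all leaves. Then $r'=\mathbb E[\sigma'|Y']=\frac12\mathbb E[Z|Y']$. Thus $|r'|\le\frac12$ and $\mathbb E\,r'^2=F(\rho_*)/4\ge\frac1{12}$, so the new channel is admissible.

Any discretization with at most $k$ intervals per leaf has loss at least $\lambda=\lambda(k)$ in every copy. By Lemma 3 and (3), its loss in the new tree is
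$$\mathbb E\,r'^2-\mathbb E\,\hat r'^2\ \ge\ \frac14\Big(F(\rho_*)-F\big(\rho_*(1-\lambda/6)\big)\Big)\ \ge\ \min\Big\{\frac1{16},\frac{\lambda\sqrt d}{192A}\Big\}.\qquad■$$

**Proof of Proposition 2.** Start with one uniform sign and one leaf. Here $m$ is uniform and $r(x)=x-\frac12$, so the channel is admissible. A partition into at most $k$ intervals $I$ has loss $\sum_I|I|^3/12\ge1/(12k^2)$. Since $\sqrt d/K\ge1$, applying Lemma 5 $j$ times gives an admissible tree with $d^j$ leaves and
$$\lambda_j(k)\ge\min\Big\{\frac1{16},\ \frac{(\sqrt d/K)^j}{12k^2}\Big\}. \tag{4}$$

For item 1, take $j=\ell$. The posterior mean $r_q$ of the root in any ctdBN is a function of $\hat Y$. The posterior error is therefore
$$\tfrac12\,\mathbb E(r-r_q)^2\ge\tfrac12\,\mathbb E(r-\hat r)^2\ge\tfrac1{32}\min\{1,a/k^2\}.$$

For item 2, apply Lemma 4 to the tree with $j=\ell-1$. Make $Z$ the root and $S$ its child, and let the root of the $i$-th copy equal $S_i$. The Bayes error rate is
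$$\tfrac12\big(1-\mathbb E\,|\mathbb E[Z|Y]|\big)\le\tfrac12(1-F(1))\le\gamma/2 .$$
If $k^2\le a=(\sqrt d/K)^\ell$, then (4) gives $\lambda_{\ell-1}(k)\ge K/(32\sqrt d)=6A/\sqrt d$. By Lemmas 3 and 4,
$$\mathbb E\big[\mathbb E[Z|\hat Y]^2\big]\le F(1-A/\sqrt d)\le\gamma .$$
Every classifier based on $\hat Y$ thus has error rate at least $(1-\sqrt\gamma)/2=0.49$. ■

**Proof of Corollary 1.** The upper bound is Proposition 1. For the lower bound, take $\ell=1$ and $d=n$ in Proposition 2, so that $a=\sqrt n/K$.

In that tree, each of the $n$ bits of $S$ is a constant plus a parity of at most $n+1$ input bits. Chains of copy nodes and two-input parity nodes compute all these bits with $O(n^2)$ binary nodes, each having at most two parents and two children. This replacement does not change the joint law of the class and the leaves.

For the last assertion, fix $d\ge\max\{K^2,K^{1/(2\eta)}\}$ and let $\ell$ grow. Then $K^\ell\le n^{2\eta}$, so $\sqrt a\ge n^{1/4-\eta}$. ■

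**Proof of Proposition 3.**

*Item 1.* Take $n$ independent pairs $(\sigma_i,\mathring X_i)$, each with a uniform sign and the affine density. Let $c_i$ and $l_i$ be the midpoint and length of the interval containing $\mathring X_i$. Let $\mu_i$ be the mean of the ctdBN's truncated density on that interval. Consider
$$H=\sum_{i=1}^n\big(\sigma_i-c_i+\tfrac12\big)\,\frac{\mathring X_i-\mu_i}{l_i}.$$
Each term is at most $\frac32$ in absolute value. Under the ctdBN, the terms are independent and centered given all discrete variables. Under $P$, they are independent, and each has mean $\sum_I|I|^2/12\ge1/(12k)$, where $I$ ranges over the intervals of the variable.

In both cases the variance of $H$ is at most $9n/4$. By Chebyshev's inequality, the test $H>n/(24k)$ errs with probability at most $1296k^2/n$ under each law.

*Item 2.* Give a uniform sign $n$ children with the affine density. The posterior log-odds are $\sum_ig(x_i)$, where $g(x)=2\operatorname{artanh}(x-\frac12)$. The range of $g$ is a symmetric interval, and $g'\ge2$.

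For each $i\le n/2$, choose two points of one interval at distance at least $1/(2k)$. Using all the lower points or all the upper points gives log-odds that differ by at least $n/(2k)$. Set the other attributes so that the two log-odds are opposite. The true class probabilities then differ by at least $\tanh(n/(8k))$, whereas the ctdBN gives the same answer in both cases.

*Item 3.* Give a uniform sign $\sigma$ $n$ children with density $1+\sigma r(x)$, where
$$r(x)=\frac{\sin(2\pi Mx)}{2\pi M},\qquad M=\lfloor\sqrt n/110\rfloor .$$
The first-derivative bound holds with $L=2$, and $\int r^2=1/(8\pi^2M^2)$. By Chebyshev's inequality, the sign of $\sum_ir(\mathring X_i)$ has error rate at most $12\pi^2M^2/n\le0.01$.

For any partition into at most $k$ intervals,
$$\int\hat r^2\le\|r\|_\infty\sum_I\Big|\int_Ir\Big|\le\frac k{4\pi^3M^3}.$$
So, given either class, the discretized attributes have $\chi^2$ divergence at most $\exp(nk/(4\pi^3M^3))-1$ from the discretized uniform law. If $k\le c\sqrt n$ with $c$ small enough, the two conditional laws are within $0.02$ in total variation. Every classifier based on them then has error rate at least $0.49$. ■
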